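# What Do Convolutional Networks Learn When the Images Are Random Too?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a pooled convolutional ReLU network trained on white-noise images with random labels. If its patches do not overlap, the symmetry argument of Maennel et al. shows that its filters remain noise. We prove that with overlapping patches it learns Gabor filters. For large kernels, many classes and any fixed weight decay below a sharp threshold, almost every filter of every global minimizer is a plane wave multiplied by a positive, tapered envelope, and different filters take different frequencies. The envelope solves a variational problem with no parameters. Consequently, the alignment between weights and data fails by a constant factor. We also show that every local maximum of the limiting one-filter objective is exactly even or odd and is concentrated on a bounded number of Fourier modes, whatever the kernel size. Gradient flow on this objective finds such a filter from almost every initialization.

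## 1 Introduction

A network trained with random labels still learns something about its inputs. Maennel et al. [1] proved that for Gaussian data the second moment $\Sigma_w$ of the first-layer weights is *aligned* with the covariance $\Sigma_x$ of the input patches: each eigenspace of $\Sigma_x$ lies in an eigenspace of $\Sigma_w$. We remove this last source of information. If the images are white noise too, is there anything left to learn?

The question matters for two reasons. First, it is the missing control experiment. Structure in trained filters is usually attributed to the labels or to the images, so one should know what appears without either. Second, the proof of alignment assumes that patches do not overlap [1, Appendix C], while in practice they do. The experiments in [1, Appendix E.2] show deviations that grow as the stride decreases. White noise isolates the effect of overlap from that of correlated pixels.

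Our contributions are:

- We show that global minimizers of the regularized training loss are banks of Gabor filters. The numbers of samples and classes need only be polynomial in the kernel size (Proposition 1).
- We describe the envelope of these filters (Proposition 2). Weights at the border of the kernel have asymptotically at most half the average variance, which alignment forbids (Corollary 1).
- We show that narrow-band filters do not require global optimization. Every stable filter is narrow-band, and gradient flow converges to one (Proposition 3 and Corollary 2).

There is no data augmentation. Absolute constants are denoted by $C$ and $c_0$. Full proofs are in Appendices A–C.

### 1.1 Motivating example

Consider a $k\times k$ filter applied with stride $k$. Rotating all patches by one orthogonal matrix that fixes the constant patch does not change the law of the images. By the argument of [1], a trained filter points in a uniformly random direction, apart from its constant component.

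Now use stride 1, apply a ReLU, and sum over positions. Neighbouring responses are correlated, so the variance $V(w)$ of this sum depends on the shape of the unit filter $w$. In the normalization of Section 2.1, a uniformly random filter has $\mathbb E V=O(k^{-2})$. A generic plane wave cut to the kernel has $V\ge 1/9-o(1)$. A narrow-band filter therefore separates noise images much better at the same cost in weight norm, and separating images is what random labels demand.

### 1.2 Related work

Chowers and Weiss [2] compute the energy profile of a pooled linear convolutional network, including for random labels. They assume that different patches are uncorrelated, which excludes the effect studied here.

Classical accounts derive Gabor-like or localized filters from non-Gaussian input statistics [3, 4, 5]. Linsker [6] obtained orientation selectivity from noise, using a Hebbian rule, earlier layers that correlate the input, and a prescribed Gaussian density of connections. Our pixels are white, training is supervised, and the envelope is learned.

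The link between convolution and frequency selectivity is also well known. It appears for random filters with square pooling [7], in an eigenfunction argument for bandpass filters [8], and as Fourier sparsity in linear networks with full-size circular kernels [9, 10]. Torralba and Weiss [11] study sinusoidal filters in contrastive learning with augmentations. We know of no earlier theorem identifying finite-size ReLU filters learned from noise.

The one-dimensional, quadratic version of our envelope problem goes back to Garsia, Rodemich and Rumsey [12]. Sen and Virág [13] showed that it governs the top eigenvalue of a random Toeplitz matrix, and conjectured that it describes the top eigenvector. We use the ReLU covariance formula of [14]. Our arguments that exclude vanishing and splitting follow the concentration-compactness method of Lions [15].

## 2 Gabor filters from white noise

### 2.1 Preliminaries

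Let $k$ be odd, $d=k^2$ and $B=\{t\in\mathbb Z^2:|t|_\infty<k/2\}$. A *filter* is a real function on $B$, extended by zero. We write $|w|$ for its Euclidean norm, $w^\circ=w/|w|$, and
$$\hat w(\theta)=\sum_t w(t)e^{-i\theta\cdot t},\qquad P_w=|\hat w|^2/d,\qquad \rho_{wv}(s)=\sum_t w(t+s)v(t),\qquad \rho_w=\rho_{ww}.$$
For a frequency $\theta$, let $\|\theta\|$ be its sup-norm distance to $2\pi\mathbb Z^2$. Integrals over the frequency torus use the uniform probability measure.

An image $x$ is an $L\times L$ array of independent standard Gaussians with its mean subtracted. The training set consists of $N$ independent images with independent uniform labels $y_n\in\{1,\dots,c\}$. The network has $m$ filters, stride 1, periodic padding, global pooling and a linear head:
$$F(x)=b+\frac1{\sqrt N}\sum_{j=1}^m a_j\varphi_{w_j}(x),\qquad \varphi_w(x)=\frac{\sqrt{2\pi}}{kL}\sum_{s\in\mathbb Z_L^2}\mathrm{ReLU}\Big(\sum_t w(t)x(s+t)\Big).$$
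Here $a_j,b\in\mathbb R^c$. With one-hot targets $e_{y_n}$, the objective is
$$\sum_{n=1}^N|F(x_n)-e_{y_n}|^2+\sum_{j=1}^m\big(|a_j|^2+\gamma|w_j|^2\big).\tag{1}$$
Since ReLU is homogeneous, (1) is the square loss with ordinary weight decay on both layers, written in convenient units.

Let
$$\psi(\rho)=\sqrt{1-\rho^2}+\rho\arcsin\rho-1=\frac{\rho^2}2+\frac{\rho^4}{24}+\cdots .$$
This even series has nonnegative coefficients, and $\psi'=\arcsin$. For unit filters put
$$K(w,v)=\frac1d\sum_s\psi(\rho_{wv}(s)),\qquad V(w)=K(w,w).$$
Extend $K$ by positive homogeneity in each argument. For $W=(w_1,\dots,w_m)$, let $K(W)$ be the matrix with entries $K(w_j,w_l)$, and let $|W|^2=\sum_j|w_j|^2$. After the head is optimized, minimizing (1) is asymptotically the same as maximizing
$$J(W)=\operatorname{tr}h(K(W))-\gamma|W|^2,\qquad h(x)=\frac{x}{1+x}.\tag{2}$$
This is proved in Appendix A.

**Definition 1 (Envelopes and Gabor filters).** Let $Q=[-\frac12,\frac12]^2$. For a complex function $g$ with $\|g\|_2=1$, set $r_g(s)=\int g(t+s)\overline{g(t)}\,dt$ and
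$$\mathcal E(g)=\int_{\mathbb R^2}\Psi(|r_g(s)|)\,ds,\qquad \Psi(r)=\frac1{2\pi}\int_0^{2\pi}\psi(r\cos\alpha)\,d\alpha=\frac{r^2}4+\frac{r^4}{64}+\cdots .$$
Let $\gamma_*$ be the supremum of $\mathcal E$ over such functions supported in $Q$. An *envelope* is a nonnegative maximizer. A *Gabor filter* with frequency $\omega$ is a filter
$$u(t)=\frac{\sqrt2}{k}\,g(t/k)\cos(\omega\cdot t+\alpha),$$
where $g$ is an envelope and $\alpha$ is a phase.

The constant function has $\int r_g^2=4/9$, so $\gamma_*\ge1/9$.

### 2.2 Global minimizers

Let $k\to\infty$ with
$$m\to\infty,\qquad m=o(k^2),\qquad L\ge k^{3/2},\qquad \frac{\min(N,c)}{mk^2\log^2(NL)}\to\infty.\tag{3}$$

**Proposition 1.** *Fix $0<\gamma<\gamma_*$ and put $\mu_*=(\sqrt{\gamma_*/\gamma}-1)/\gamma_*$. Under (3) there is a deterministic sequence $\epsilon_k\to0$ for which the following holds with probability $1-O(1/N)$. Every global minimizer of (1) has a set $I$ of at least $(1-\epsilon_k)m$ filters such that:*

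1. *for $j\in I$, there is a Gabor filter $u_j$ with $|w_j-\sqrt{\mu_*}\,u_j|\le\epsilon_k$;*
2. *their frequencies satisfy $k\|\omega_j\|\ge1/\epsilon_k$, and $k\|\omega_j\pm\omega_l\|\ge1/\epsilon_k$ for distinct $j,l\in I$;*
3. *$\sum_{j\notin I}|w_j|^2\le\epsilon_km$.*

*If instead $\gamma\ge\gamma_*$, then with the same probability every global minimizer has $|W|^2=o(m)$.*

*Proof outline.* Frequencies very close to rational points can give a variance above $\gamma_*$. We remove their advantage by a perturbation of $K$ of rank $o(m)$. The remaining variance is convex in the autocorrelation of the filter, which forces a near-maximizer to use a single frequency. Concavity of $h$ then forces different filters to use different frequencies. Appendix A gives the full proof. ∎

By item 2, each filter in $I$ oscillates many times across the kernel, and their frequencies are well separated at the kernel's resolution $1/k$.

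### 2.3 The shape of the envelope

The envelopes do not depend on the weight decay, the width or the number of classes.

**Proposition 2.** *Maximizers of $\mathcal E$ exist. Each has the form $e^{i(\nu\cdot t+\alpha)}g(t)$ with $g$ an envelope. Envelopes are bounded and Lipschitz on $Q$ with a common constant, strictly positive, even in each coordinate, and nonincreasing in $|t_1|$ and in $|t_2|$. On each side of $Q$, the average of $g^2$ is at most $1/2$.*

The proof is in Appendix B. Since the average of $g^2$ over $Q$ is 1, the last statement measures the taper. Unlike Gabor's original Gaussian window, these envelopes stay positive up to the border of the kernel.

### 2.4 Overlap breaks alignment

Our patches have covariance $\Sigma_x=I-\mathbf 1\mathbf 1^T/L^2$. Every matrix aligned with $\Sigma_x$ is a combination of $I$ and $\mathbf 1\mathbf 1^T$, so its diagonal is constant. As in [1], let $\Sigma_w=\mathbb E[\mathbf w\mathbf w^T]$, where $\mathbf w$ is a uniformly chosen filter of the trained network.

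**Corollary 1.** *Assume (3) and $0<\gamma<\gamma_*$, and choose a global minimizer measurably. For fixed $\delta\in(0,1)$, the average of $\Sigma_w(t,t)$ over a border strip of width $\delta k$ is at most $\frac12+C\delta+o(1)$ times its average over $B$. In particular, $\Sigma_w$ is not aligned with $\Sigma_x$ for large $k$.*

*Proof.* Comparison with the zero network gives $\gamma|W|^2\le N$. The exceptional event therefore contributes $O(1)=o(m)$ to $\mathbb E|W|^2$. The filters outside $I$ also contribute $o(m)$.

For $j\in I$, Appendix A gives $k\|2\omega_j\|\to\infty$, so the squared cosine averages to $1/2$. Hence $|u_j|\to1$. By Proposition 2, the energy of $u_j$ in the strip is $\int_{\rm strip}g^2+o(1)\le\delta/2+C\delta^2+o(1)$, uniformly in $j$. ∎

## 3 Stable filters

Proposition 1 leaves open whether local optimization could stop at a filter that still looks like noise. For the function $V$, it cannot.

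For a unit filter, $\rho_w(0)=1$ and $|\rho_w(s)|<1$ when $s\ne0$. Hence $V$ is real-analytic on the unit sphere.

**Definition 2 (Stability).** A unit filter is *stable* if, on the sphere, the gradient of $V$ vanishes there and its Hessian is negative semidefinite.

The $d$ modes $e^{i\theta\cdot t}/k$, with $\theta\in\frac{2\pi}k\mathbb Z^2$ modulo $2\pi$, form an orthonormal basis on $B$. The *energy* of $w$ in mode $\theta$ is $P_w(\theta)$.

**Proposition 3.** *Every stable filter is even or odd under $t\mapsto-t$. For every $\varepsilon>0$ there is an $R$, independent of $k$, such that every stable filter has all but $\varepsilon$ of its energy within distance $R/k$ of one pair of frequencies $\pm\omega$. In particular, $V\ge\gamma_0$ on stable filters, for an absolute constant $\gamma_0>0$.*

*Proof outline.* Sliding the two halves of a filter against each other is an unstable direction unless its spectrum has a peak. Moving energy between separated parts of the spectrum is unstable unless one part is negligible. Appendix C gives the full proof. ∎

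Thus a stable filter is close to a plane wave with a slowly varying amplitude and phase.

**Corollary 2.** *Let $m=1$ and $0<\gamma<\gamma_0$. For every $k$ and almost every initialization, the flow $\dot w=\nabla J(w)$ converges to a nonzero multiple of a stable filter.*

*Proof.* With $\mu=|w|^2$ and $V=V(w^\circ)$, the flow is
$$\dot w^\circ=h'(\mu V)\,\nabla_{\rm sphere}V,\qquad \dot\mu=4\mu\big(Vh'(\mu V)-\gamma\big).$$
Since $J$ increases and $J\le1-\gamma\mu$, the norm stays bounded. So $w^\circ$ follows gradient ascent on $V$, with a speed factor bounded away from zero.

An analytic gradient flow on a compact manifold converges [16]. The points that a diffeomorphism attracts to unstable fixed points form a null set [17]. Applied to the time-one map of the ascent, this shows that the limit is stable for almost every start. There $V\ge\gamma_0>\gamma$, so $\mu$ converges to the positive root of $Vh'(\mu V)=\gamma$. ∎

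At any fixed width, $\nabla J=\nabla\sum_j(K(w_j,w_j)-\gamma|w_j|^2)+O(|W|^3)$. As the scale of the initialization tends to zero, the direction of each filter therefore follows this same ascent on bounded time intervals.

## 4 Concluding remarks

Oriented, tapered, narrow-band filters can be learned when neither the images nor the labels have structure. Overlapping patches and pooling suffice. Finding such filters in a trained network is therefore not by itself evidence that they reflect the data. The assumption of non-overlapping patches in [1] also cannot simply be dropped: with overlap, global minimizers are misaligned by a constant factor.

Our results concern one pooled layer, the square loss, and a sample too large for the network to interpolate. Proposition 3 concerns the limiting objective, and it neither identifies the envelope nor excludes frequency zero. We have not proved that the envelope is unique, or determined where the separated frequencies of Proposition 1 lie. A fixed number of classes would require a different argument.

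## A Proof of Proposition 1

Call a sequence of frequencies $\omega$ *nonresonant* if $k\|q\omega\|\to\infty$ for every integer $q\ge1$. For $g\in L^2(\mathbb R^2)$, let $g_k(t)$ be its average over the pixel $(t+Q)/k$, and put
$$G_{g,\omega}(t)=\frac{\sqrt2}k\operatorname{Re}\big(g_k(t)e^{i\omega\cdot t}\big).$$
Then $|G_{g,\omega}|\le\sqrt2\|g\|_2$.

Let $\Gamma$ be the grid $\frac\pi k\mathbb Z^2$ modulo $2\pi$, and let $\psi_4(\rho)=\psi(\rho)-\rho^2/2$. Parseval's identity on $\mathbb Z_{2k}^2$ gives, for unit filters,
$$K(w,v)=\frac18\sum_{\theta\in\Gamma}P_w(\theta)P_v(\theta)+\frac1d\sum_s\psi_4(\rho_{wv}(s)),\qquad \sum_{\theta\in\Gamma}P_w(\theta)=4.\tag{4}$$
The kernel involving $\psi_4$ is positive semidefinite. Indeed, $\sum_s\rho_{wv}(s)^p$ is the inner product of $\hat w^{\otimes p}$ and $\hat v^{\otimes p}$ on $\{\theta_1+\dots+\theta_p=0\}$. Also $P_w\le1$ gives $\sum_s\rho_w(s)^2\le d$, and therefore
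$$\frac1d\sum_s\psi_4(\rho_w(s))\le\psi_4(1)=\frac{\pi-3}2<0.071.\tag{5}$$

Let $A_n$ be the set of $\theta\in\Gamma$ with $k\|q\theta\|\le n$ for some $1\le q\le n$. It has at most $4n^3$ elements. Define $K_n$ by deleting the terms $\theta\in A_n$ from (4), and put $V_n(w)=K_n(w,w)$.

We prove four claims. Claims 1 and 4 together give Proposition 1.

**Claim 1.** *Under (3), with probability $1-O(1/N)$, every global minimizer of (1) satisfies $J(W)\ge\max J-o(m)$, with a deterministic error term.*

**Claim 2.** *Let $g\in L^2(Q)$ and $u=G_{g,\omega}$. If $k\|2\omega\|\to\infty$, then $\hat u(\omega)/k\to\int g/\sqrt2$ and, uniformly in $s$,*
$$\rho_u(s)=\operatorname{Re}\big(r_g(s/k)e^{i\omega\cdot s}\big)+o(1).\tag{6}$$
*Also $P_u(\theta)\to0$ if both $k\|\theta\pm\omega\|\to\infty$. If $\omega$ is nonresonant and $\|g\|_2=1$, then $V(u^\circ)\to\mathcal E(g)$.*

**Claim 3.** *Let $k,n\to\infty$ and let $w$ be a sequence of unit filters. Then $\limsup V_n(w)\le\gamma_*$. If $V_n(w)\to\gamma_*$, then $V(w)\to\gamma_*$, and along a subsequence $|w-G_{g,\omega}|\to0$ for a maximizer $g$ of $\mathcal E$ and a nonresonant $\omega$. Such sequences exist.*

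**Claim 4.** *If $m\to\infty$, $m=o(d)$ and $J(W)\ge\max J-o(m)$, then $W$ has the properties listed in Proposition 1.*

*Proof of Claim 1.* Let $\Phi$ be the $N\times m$ matrix with entries $N^{-1/2}\varphi_{w_j}(x_n)$, with its column means subtracted. Let $Y$ be the matrix of one-hot labels. Put $\hat K=\Phi^T\Phi$ and $\hat H=\Phi^TYY^T\Phi$. Solving the ridge regression for $a$ and $b$ shows that minimizing (1) amounts to maximizing
$$\hat J(W)=\operatorname{tr}\big[\hat H(I+\hat K)^{-1}\big]-\gamma|W|^2.$$
We compare the entries of $\hat H$ and $\hat K$ with $K(w,v)$, uniformly over unit filters $w,v$.

The preactivations of an image sum to zero, so ReLU can be replaced by half the absolute value. Convolution with $w$ has operator norm at most $k|w|$. Hence $\varphi_w(x)$ is 2-Lipschitz in $x$ and $2|x|$-Lipschitz in $w$. By Gaussian concentration, $\varphi_w^0=\varphi_w-\mathbb E\varphi_w$ is sub-Gaussian with an absolute constant.

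Standard Gaussians with correlation $\rho$ satisfy $\operatorname{Cov}(|Z|,|Z'|)=\frac2\pi\psi(\rho)$ [14]. Mean subtraction changes each covariance of preactivations by at most $d/L^2$. We use that $\psi$ is Lipschitz at the fewer than $4d$ lags where patches overlap, and that $\psi(\rho)\le\rho^2$ at the other lags. This gives
$$\mathbb E\,\varphi_w^0\varphi_v^0=K(w,v)+O(d/L^2).$$

Let $\ell=\log(NL)$, and let $N_i$ be the class sizes. By a binomial tail bound and Markov's inequality, with probability $1-O(1/N)$,
$$p:=\max_i\frac{N_i}N\le\frac{C\ell}{\min(N,c)},\qquad \max_n|x_n|\le NL.$$
Condition on the labels. If features are centred by their expectations, the entry of $\hat H$ is
$$\sum_{i:N_i>0}\frac{N_i}NZ_i(w)Z_i(v),\qquad Z_i(w)=N_i^{-1/2}\sum_{n:y_n=i}\varphi_w^0(x_n).$$
The products $Z_i(w)Z_i(v)$ are independent and uniformly subexponential, with mean $\mathbb E\varphi_w^0\varphi_v^0$. By Bernstein's inequality [18], a deviation of size $\tau\le1$ has probability at most $2e^{-c_0\tau^2/p}$.

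Take a net of mesh $(NL)^{-5}$ on the sphere, of size $e^{Cd\ell}$. On the event above, the entry is $CN^3L^2$-Lipschitz. A union bound gives uniform error $C\sqrt{pd\ell}$.

The same net shows that the sample mean of $\varphi_w^0$ is uniformly at most $C\sqrt{d\ell/N}$. Subtracting it moves a column of $Y^T\Phi$ by at most $C\sqrt{d\ell/N}\sqrt{Np}$, which is an error of the same order. The matrix $\hat K$ is the special case in which all labels are distinct.

Thus the entries of both matrices are within $\eta|w_j||w_l|$ of those of $K(W)$, where $\eta=C\sqrt{pd\ell}+Cd/L^2$. By (3), $\sqrt m\,\eta\to0$. The errors in the trace norm $\|\cdot\|_1$ are at most $\sqrt m\,\eta|W|^2$. The resolvent identity gives
$$|\operatorname{tr}h(X)-\operatorname{tr}h(X')|\le\|X-X'\|_1\qquad(X,X'\succeq0).\tag{7}$$
Hence $|\hat J-J|\le3\sqrt m\,\eta|W|^2$ for all $W$. Since $J\le m-\gamma|W|^2$ and both objectives vanish at zero, their maximizers have $|W|^2=O(m)$. The claim follows. ∎

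*Proof of Claim 2.* If $\phi$ is the indicator of an axis-parallel rectangle in $[-1,1]^2$, summing a geometric series gives
$$\frac1d\sum_t\phi(t/k)e^{i\theta\cdot t}=O\Big(\frac1{k\|\theta\|}\Big).$$
By approximation, when $k\|\theta\|\to\infty$ this sum tends to zero for continuous compactly supported $\phi$. The same holds with the pixel averages of any integrable $\phi$. This proves both assertions about $\hat u$.

For (6), we may assume by density that $g$ is a step function on rectangles. We have
$$\rho_u(s)=\frac1d\operatorname{Re}\sum_tg_k(t+s)\overline{g_k(t)}e^{i\omega\cdot s}+\frac1d\operatorname{Re}\sum_tg_k(t+s)g_k(t)e^{i\omega\cdot(2t+s)}.$$
The first term gives (6), and the second tends to zero uniformly.

Finally, substitute (6) into the series of $\psi$, which converges uniformly on $[-1,1]$. Terms containing $e^{iq\omega\cdot s}$ with $q\ne0$ vanish in the limit by nonresonance. The remaining terms form a Riemann sum for $\mathcal E(g)$. ∎

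*Proof of Claim 3.* Let $\beta=\limsup_{k,n\to\infty}\max_{|w|=1}V_n(w)$. Fix $\omega$ with $\omega_1/\pi$ irrational. For fixed $n$ and large $k$, the set $A_n$ stays away from $\pm\omega$. Claim 2 then gives $V_n(G_{g,\omega}^\circ)\to\mathcal E(g)$ for every unit $g$. Hence $\beta\ge\gamma_*\ge1/9$.

Take any sequence with $k,n\to\infty$ and $V_n(w)\to\beta$. By (5), eventually $\frac18\sum_{\theta\notin A_n}P_w(\theta)^2\ge0.04$. By (4), there is $\omega\in\Gamma\setminus A_n$ with $P_w(\omega)\ge0.08$. This sequence $\omega$ is nonresonant.

Let $f$ be the step function equal to $\sqrt2\,k\,w(t)e^{-i\omega\cdot t}$ on pixel $t$. It has norm $\sqrt2$, so along a subsequence it converges weakly to some $g\in L^2(Q)$. Since $\int f=\sqrt2\,\hat w(\omega)/k$, we have $\int g\ne0$. Put $u=G_{g,\omega}$ and $z=w-u$. By Claim 2, $P_z(\omega)\to0$ and $\liminf P_u(\omega)>0$.

The translate $u(\cdot+s)$ equals $G_{\phi,\omega}$ with $\phi=e^{i\omega\cdot s}g(\cdot+s/k)$. For $|s|_\infty<k$ these functions $\phi$ lie in a fixed compact subset of $L^2$. Weak convergence is uniform on compact sets, so uniformly in $s$,
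$$\rho_{uw}(s)=\operatorname{Re}\int f\bar\phi=\operatorname{Re}\int g\bar\phi+o(1)=\rho_u(s)+o(1).$$
Therefore $\rho_w=\rho_u+\rho_z+o(1)$ uniformly. With $e=\|g\|_2^2>0$, the case $s=0$ gives $|z|^2\to1-e$.

Suppose $e<1$. Then $\rho_w=e\rho_{u^\circ}+(1-e)\rho_{z^\circ}+o(1)$. As a function of the autocorrelation, $V_n$ is Lipschitz in the sup norm, uniformly in $k$ and $n$. Each of its terms is convex, because $P_w$ is linear in $\rho_w$. Keeping the convexity gap of the single term $\theta=\omega$ gives
$$V_n(w)\le eV_n(u^\circ)+(1-e)V_n(z^\circ)-\frac{e(1-e)}8\big(P_{u^\circ}(\omega)-P_{z^\circ}(\omega)\big)^2+o(1).$$
The right side has upper limit strictly below $\beta$, a contradiction.

So $e=1$ and $|w-u|\to0$. Consequently $\beta\le\lim V(w)=\mathcal E(g)\le\gamma_*$. Thus $\beta=\gamma_*$ and $g$ is a maximizer. The argument applies to every subsequence, which proves the claim. ∎

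*Proof of Claim 4.* We use Proposition 2, whose proof relies only on Claim 3. Put $J_1(\mu,v)=h(\mu v)-\gamma\mu$. For $\gamma<\gamma_*$, its maximum $J_*$ on $[0,\infty)\times[0,\gamma_*]$ is attained only at $(\mu_*,\gamma_*)$.

*Lower bound.* Fix an envelope $g$. Draw $\omega_1,\dots,\omega_m$ independently and uniformly from $[1,2]^2$. Let $u_j=G_{g,\omega_j}^\circ$ and $w_j=\sqrt{\mu_*}\,u_j$. By Claim 2, the normalizing factors tend to 1 uniformly, and $V(u_j)\to\gamma_*$ in probability. Parseval's identity in the variable $\omega_j$ gives $\mathbb E|\hat u_j(\theta)|^2\le C$. Since
$$0\le K(u_j,u_l)\le\frac1d\int|\hat u_j|^2|\hat u_l|^2\le1,$$
we get $\mathbb EK(u_j,u_l)^2\le C/d$ for $j\ne l$. The off-diagonal part of $K(W)$ therefore has expected trace norm $O(m\sqrt{m/d})=o(m)$. By (7), $\max J\ge mJ_*-o(m)$.

*Upper bound.* Now let $W$ be as in the claim. Choose $n\to\infty$ with $n^3=o(m)$. The matrix $K(W)-K_n(W)$ is positive semidefinite of rank at most $4n^3$. By eigenvalue interlacing,
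$$\operatorname{tr}h(K(W))\le4n^3+\operatorname{tr}h(K_n(W)).$$
Since $h$ is concave, replacing a positive semidefinite matrix by its diagonal blocks can only increase $\operatorname{tr}h$. Put $\mu_j=|w_j|^2$ and $v_j=V_n(w_j^\circ)$, giving zero filters any direction. Blocks of size one yield
$$mJ_*-o(m)\le J(W)\le\sum_jJ_1(\mu_j,v_j)+o(m).\tag{8}$$
By Claim 3, $v_j\le\gamma_*+o(1)$ uniformly, so each summand is at most $J_*+o(1)$. Uniqueness of the maximum and the bound $J_1\le1-\gamma\mu$ now give
$$\sum_j\big(|\mu_j-\mu_*|+|v_j-\gamma_*|\big)=o(m).$$

Discard $o(m)$ filters, of total squared norm $o(m)$, so that $(\mu_j,v_j)\to(\mu_*,\gamma_*)$ uniformly on the rest. By Claim 3 and Proposition 2, every sequence of remaining directions has a subsequence approaching Gabor filters with $k\|2\omega\|\to\infty$. Here the modulation $e^{i\nu\cdot t}$ of a maximizer only shifts the frequency by $\nu/k$. Since the sequence was arbitrary, the approximation is uniform in $j$. This gives items 1 and 3 and the first part of item 2.

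*Separation.* Fix $R$, and call two remaining filters *close* if $k\|\omega_j\pm\omega_l\|\le R$ for one of the signs. Take any sequence of close pairs. After changing the sign of $\omega_l$ and passing to a subsequence, the envelopes converge uniformly to $g,g'$, and $k(\omega_j-\omega_l)\to\nu$ for suitable representatives.

By Claim 3, $V-V_n\to0$ for both directions. By Cauchy–Schwarz, the deleted terms of (4) are negligible for this pair. Using (6),
$$K_n(w_j^\circ,w_l^\circ)\ge\frac1{2d}\sum_s\rho_{w_j^\circ}(s)\rho_{w_l^\circ}(s)-o(1)\longrightarrow\frac14\int r_g(s)r_{g'}(s)\cos(\nu\cdot s)\,ds.$$
The limit is a positive multiple of $\int_{\mathbb R^2}|\hat g(\xi)|^2|\hat g'(\xi+\nu)|^2d\xi$. It is positive because both Fourier transforms are nonzero entire functions.

Thus close pairs have off-diagonal entries bounded below. By strict concavity of $h$, using such a pair as a block of size two lowers the right side of (8) by a positive constant. A maximal family of disjoint close pairs therefore has size $o(m)$. Discarding its members leaves no close pair. Letting $R\to\infty$ slowly completes item 2.

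Finally, let $\gamma\ge\gamma_*$. The upper bound and $\max J\ge0$ give $\sum_j(h(\mu_j\gamma_*)-\gamma\mu_j)\ge-o(m)$. The summand is negative for $\mu_j>0$ and decreases linearly at infinity. Hence $\sum_j\mu_j=o(m)$. ∎

## B Proof of Proposition 2

Maximizers exist by Claim 3. If $g$ is one, then $|r_g|\le r_{|g|}$. So $|g|$ is an envelope, and by continuity $|r_g|=r_{|g|}$ everywhere.

**Positivity.** Let $g$ be an envelope. Put $\kappa=\Psi'(r_g)$ and $\Lambda=\int\kappa r_g\ge2\gamma_*$. The function $\kappa$ is continuous, nonnegative and positive near zero. It is also positive definite, being a nonnegative combination of powers of $r_g$. By convexity of $\Psi$, every nonnegative compactly supported unit function $f$ satisfies
$$\mathcal E(f)\ge\gamma_*+\langle f,\kappa*f\rangle-\Lambda.\tag{9}$$
Hence $g$ is a top eigenfunction of convolution with $\kappa$ on $L^2(Q)$, and $\Lambda g=\kappa*g$ on $Q$. It is continuous, and if it vanishes at a point it vanishes near that point. Thus $g>0$ on $Q$. The same reasoning applies to the absolute value of any real top eigenfunction, so the top eigenvalue is simple.

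**Phase.** Write a general maximizer as $\chi g$, with $|\chi|=1$ and $g$ an envelope. The equality $|r_{\chi g}|=r_g$ means that $\chi(t+s)=\zeta(s)\chi(t)$ for almost every $t\in Q\cap(Q-s)$, where $\zeta=r_{\chi g}/r_g$. Near zero, $\zeta$ is continuous and multiplicative, so $\zeta(s)=e^{i\nu\cdot s}$. Then $\chi(t)e^{-i\nu\cdot t}$ is invariant under small translations, hence constant.

**Monotonicity.** Let $\sharp$ denote symmetric decreasing rearrangement in the first coordinate. Riesz's inequality [19], applied on horizontal lines, gives $\langle f,\kappa*f'\rangle\le\langle f^\sharp,\kappa^\sharp*f'^\sharp\rangle$ for nonnegative functions. With $\Psi^*(y)=\max_{0\le r\le1}(yr-\Psi(r))$,
$$\gamma_*=\langle g,\kappa*g\rangle-\int\Psi^*(\kappa)\le\langle g^\sharp,\kappa^\sharp*g^\sharp\rangle-\int\Psi^*(\kappa^\sharp)\le\mathcal E(g^\sharp)\le\gamma_*.$$
So Riesz's inequality is an equality here.

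Write $g=\delta\mathbf 1_Q+g_1$ with $\delta=\min g>0$. Then $g^\sharp=\delta\mathbf 1_Q+g_1^\sharp$. Riesz's inequality holds for each of the four resulting terms, so each is an equality. In particular,
$$\int_{[-1,1]^2}(\kappa^\sharp-\kappa)(s)\,(1-|s_1|)(1-|s_2|)\,ds=0.$$
The weight is strictly decreasing in $|s_1|$. Hence almost every horizontal superlevel set of $\kappa$ is a centred interval, that is, $\kappa=\kappa^\sharp$. It follows that $g^\sharp$ is also a top eigenfunction, and simplicity gives $g=g^\sharp$. The second coordinate is treated in the same way.

**Regularity.** The eigenvalue equation bounds $g$ by an absolute constant. Together with monotonicity, this gives $\|g(\cdot+s)-g\|_{L^1}\le C|s|$. Therefore $\tilde g=\Lambda^{-1}\kappa*g$, which equals $g$ on $Q$, is $C$-Lipschitz on the plane.

**Taper.** Let $f$ be the restriction of $\tilde g$ to $[-\frac12,\frac12+\delta]\times[-\frac12,\frac12]$, and write $\|f\|_2^2=1+\mu$. Then $\langle f,\kappa*g\rangle=\Lambda(1+\mu)$. Cauchy–Schwarz for the positive definite kernel $\kappa$ gives $\langle f,\kappa*f\rangle\ge\Lambda(1+\mu)^2$. By (9),
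$$\mathcal E(f/\|f\|_2)\ge\gamma_*+\Lambda\mu.$$
Rescaling the first coordinate shows that the supremum of $\mathcal E$ on the enlarged rectangle is $(1+\delta)\gamma_*$. Hence $\mu\le\delta\gamma_*/\Lambda\le\delta/2$. Dividing by $\delta$ and letting $\delta\to0$ gives $\int g(\frac12,t_2)^2\,dt_2\le\frac12$. The other sides are identical. ∎

## C Proof of Proposition 3

Let $w$ be stable and $\rho=\rho_w$. On $\ell^2(\mathbb Z^2)$, let $S$ be convolution with $\rho$, and let $T$ be convolution with $\arcsin\rho$. Powers of $\rho$ are positive definite, so $0\preceq S\preceq T$. Write $T[v]=\langle v,Tv\rangle$, and likewise for other operators. Put $\Lambda=T[w]$. Since $\rho\arcsin\rho\le\frac\pi2\rho^2$,
$$S[w]\ge2\Lambda/\pi.\tag{10}$$

For a filter $v\perp w$, let $\sigma=(\rho_{wv}+\rho_{vw})/2$. The autocorrelation of $(w+\epsilon v)^\circ$ is
$$\rho+2\epsilon\sigma+\epsilon^2(\rho_v-|v|^2\rho)+O(\epsilon^3),$$
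and its value at $s=0$ is constant. Since $\psi''\ge1$ and $\hat\sigma=\operatorname{Re}(\hat w\overline{\hat v})$, stability gives
$$\langle v,Tw\rangle=0,\qquad T[v]+2\int\big(\operatorname{Re}\hat w\overline{\hat v}\big)^2\le\Lambda|v|^2.\tag{11}$$
Thus $Tw=\Lambda w$ on $B$, and $T[v]\le\Lambda|v|^2$ for every filter.

Tile $\mathbb Z^2$ by translates of $B$, in four colours according to the parities of their coordinates. Distinct tiles of one colour do not interact through $T$. Hence the operator norms of $S$ and $T$ are at most $4\Lambda$.

**Claim 5.** *The filter $w$ is even or odd. If $w=u+z$ with orthogonal filters $u,z$ of the same parity as $w$, then*
$$\min(|u|,|z|)^4\le4\pi\int|\hat u||\hat z|.$$

**Claim 6.** *There are absolute constants $c_0,R_0>0$ such that, for some $\omega_1$, the modes with $k\|\theta_1-\omega_1\|\le R_0$ carry energy at least $c_0$.*

**Claim 7.** *Let $\Omega$ be a pair of lines $\{\theta_1=\pm\omega_1\}$ or a pair of points $\{\pm\omega\}$, and put $\delta(\theta)=k\operatorname{dist}(\theta,\Omega)$. If $w$ has energy at least $a>0$ in $\{\delta\le R_0\}$, then it has energy at most $\varepsilon$ in $\{\delta>R\}$, where $R$ depends only on $a,R_0,\varepsilon$.*

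These claims imply the proposition. Claims 6 and 7, applied to both coordinates, put at least half of the energy within $C/k$ of the four points $(\pm\omega_1,\pm\omega_2)$. One of the two opposite pairs carries at least a quarter. Claim 7 for this pair gives the required concentration. Finally, a bounded number of modes carry half of the energy, so (4) bounds $V(w)$ below.

*Proof of Claim 5.* For any orthogonal decomposition $w=u+z$ into filters, put
$$v=u-|u|^2w=|z|^2u-|u|^2z.$$
Then $v\perp w$. Since $(\Lambda-T)w=0$ on $B$, we have $(\Lambda-T)[v]=\langle u,Tz\rangle$. So (11) gives
$$2\int\big(\operatorname{Re}\hat w\overline{\hat v}\big)^2\le\langle u,Tz\rangle.\tag{12}$$

First let $u,z$ be the even and odd parts of $w$. The right side of (12) vanishes, $\hat u$ is real and $\hat z$ is imaginary. Therefore
$$0=\operatorname{Re}\hat w\overline{\hat v}=(|z|\hat u+i|u|\hat z)(|z|\hat u-i|u|\hat z).$$
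One of these trigonometric polynomials vanishes identically. So do its even and odd parts, and hence $|u||z|=0$.

Now let $u,z$ have the parity of $w$, and put $\iota=\int|\hat u||\hat z|$. The left side of (12) is $2S[v]$. Both $|\langle u,Tz\rangle|$ and $|\langle u,Sz\rangle|$ are at most $4\Lambda\iota$. Expanding $S[v]$ and using $|u|^2|z|^2\le1/4$ gives
$$|z|^4S[u]+|u|^4S[z]\le4\Lambda\iota.$$
By (10), $S[u]+S[z]\ge S[w]/2\ge\Lambda/\pi$. The claim follows. ∎

*Proof of Claim 6.* Put $D=T+2S-\Lambda$, an operator of norm at most $12\Lambda$. By (11), $D[v]\le0$ for filters $v\perp w$ with the parity of $w$.

Let $f$ be $w$ multiplied by $1$, $\frac12$ or $0$ according as $t_1<0$, $t_1=0$ or $t_1>0$. Let $\tilde f(t)=\pm f(-t)$, with the sign given by the parity of $w$. Then $w=f+\tilde f$ and $|f|^2\le\frac12$. The operator $T+2S$ is positive semidefinite and commutes with reflection, so $(T+2S)[w]\le4(T+2S)[f]$. By (10),
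$$D[f]\ge\frac{\Lambda+2S[w]}4-\frac\Lambda2\ge\Big(\frac1\pi-\frac14\Big)\Lambda>0.\tag{13}$$

Let $U$ be the shift by one pixel to the right. For $0\le j<k/2$, the function $v_j=U^jf+U^{-j}\tilde f$ is a filter with the parity of $w$, and $|v_j|\le\sqrt2$. Projecting it orthogonally to $w$ gives
$$2D[f]+2\langle U^{2j}f,D\tilde f\rangle=D[v_j]\le C\Lambda|\langle v_j,w\rangle|=2C\Lambda|\langle U^jf,w\rangle|.$$
By (13), for each such $j$,
$$|\langle U^jf,w\rangle|+|\langle U^{2j}f,\Lambda^{-1}D\tilde f\rangle|\ge c_0.$$
For every $\phi\in\ell^2(\mathbb Z^2)$, Parseval's identity and Cauchy–Schwarz give
$$\sum_{j\in\mathbb Z}|\langle U^jf,\phi\rangle|^2\le|\phi|^2\max_{\theta_1}\int|\hat f(\theta_1,\theta_2)|^2d\theta_2.$$
Squaring the lower bound and summing over $j$, we find $\omega_1$ such that, for a new absolute constant,
$$c_0\le\frac1k\int|\hat f(\omega_1,\theta_2)|^2d\theta_2=\sum_{t_2}\Big|\sum_{t_1}w(t)\overline{\chi(t_1)}\Big|^2.$$
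Here $\chi(t_1)$ is $k^{-1/2}e^{i\omega_1t_1}$ multiplied by the weights defining $f$, so $|\chi|\le1$. Its one-dimensional Fourier coefficients are $O(1/(k\|\theta_1-\omega_1\|))$. Its component in the modes with $k\|\theta_1-\omega_1\|>R_0$ thus has norm $O(R_0^{-1/2})$. For a large absolute $R_0$, the remaining modes must carry energy at least $c_0/4$ of $w$. ∎

*Proof of Claim 7.* In one dimension, the transform of the normalized mode $\theta'$ has squared modulus at most $C/(k\|\theta-\theta'\|^2)$. Let $R_2\ge2R_1\ge2$. Cauchy–Schwarz and integration give two bounds for a unit vector:

- If its modes lie within $R_1/k$ of a point, its transform has squared mass at most $CR_1/R_2$ beyond distance $R_2/k$.
- If its modes lie beyond distance $R_2/k$, its transform has squared mass at most $CR_1/R_2$ within distance $R_1/k$.

By Parseval's identity in the other coordinate, both bounds hold for strips in two dimensions. They then hold for either kind of $\Omega$, with a larger $C$, by splitting according to the sign and to the coordinate that is far.

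Let $M\ge4$ be an integer. Suppose $u',z$ have norm at most 1 and modes in $\{\delta\le R_1\}$ and $\{\delta>MR_1\}$ respectively. Splitting the integral at $\delta=\sqrt MR_1$ gives
$$\int|\hat u'||\hat z|\le CM^{-1/4}.\tag{14}$$

We may assume $R_0\ge1$. Among the $M$ regions $\{M^iR_0<\delta\le M^{i+1}R_0\}$, $0\le i<M$, one carries energy at most $1/M$. For this $i$, let $u$ be the projection of $w$ onto the modes with $\delta\le M^{i+1}R_0$, and let $z=w-u$. These are orthogonal real filters with the parity of $w$.

The chosen region contributes norm at most $M^{-1/2}$ to $u$. So (14) gives $\int|\hat u||\hat z|\le CM^{-1/4}$. By Claim 5, $\min(|u|,|z|)^4\le CM^{-1/4}$. Since $|u|^2\ge a$, a sufficiently large $M=M(a,\varepsilon)$ forces $|z|^2\le\varepsilon$. Take $R=M^MR_0$. ∎
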